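# How Many Likelihoods Must Be Multiplied? Sharp Rates between Empirical Gain Maximization and Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical gain maximization (EGM), introduced by Feng and Wu, fits a regression function by adding the likelihoods of the observations, whereas maximum likelihood multiplies them. We determine what this exchange costs. The two criteria are the first and the last elementary symmetric polynomials of the $n$ likelihoods. We study the maximizer of the $k$-th one, which tolerates $m=n-k$ zero likelihoods. For bounded unimodal noise densities with a moment of some positive order, and a hypothesis space of complexity $d\ge\log n$, its squared Hellinger error is at most a constant times
$$\frac dn+\sqrt{\frac mn}\Big(\frac dn\Big)^{3/4}.$$
This bound is attained for every $k$, by log-concave noise. Hence the sum of the likelihoods has worst-case exponent exactly $3/4$, and the number of factors that can be left out of the product at no cost is of order $\sqrt{nd}$. For noise proportional to $(1-t^2)_+^\gamma$ we find the exact rate of correctly specified EGM, which is optimal if and only if $\gamma<1/3$ or $\gamma>1$. We also show that the density power divergence estimator with parameter $\beta\in(0,1]$ has worst-case exponent $(2+\beta)/(2+2\beta)$.

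## 1 Introduction, Motivation, and Preliminaries

Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ be an i.i.d. sample from the model
$$Y=f^\star(X)+\varepsilon,$$
where $f^\star$ lies in a hypothesis space $\mathcal H$ and $\varepsilon$ is independent of $X$ with a known density $p$. We assume that $p$ is a *gain function* in the sense of Feng and Wu [9]: it is finite, nondecreasing on $(-\infty,0]$, and nonincreasing on $[0,\infty)$. Symmetry and continuity are not required.

Maximum likelihood estimation (MLE) maximizes $\prod_i p(y_i-f(x_i))$, so a single observation can veto a hypothesis. The starting point of [9] is to maximize $\sum_i p(y_i-f(x_i))$ instead. Feng and Wu suggest that this may give robustness while keeping the fast rates of MLE. For symmetric noise they bound the squared $L^2$ error by the excess gain, which puts EGM on a par with least squares. However, MLE can be much faster than least squares, so that bound does not settle the comparison. We ask how much is lost by adding, and how much multiplying is needed to recover it.

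### 1.1 Problem Formulation

For $1\le k\le n$, define the *empirical $k$-fold gain* and its maximizer by
$$\mathcal G_{k,\mathbf z}(f)=\binom nk^{-1}\sum_{|A|=k}\ \prod_{i\in A}p(y_i-f(x_i)),\qquad f_{\mathbf z,k}\in\arg\max_{f\in\mathcal H}\mathcal G_{k,\mathbf z}(f),\tag{1}$$
where $A$ ranges over subsets of $\{1,\dots,n\}$. The case $k=1$ is correctly specified EGM, and $k=n$ is MLE. The criterion is positive exactly when at most $m=n-k$ of the likelihoods vanish.

Write $p_s=p(\cdot-s)$. We measure errors by the squared Hellinger distance
$$h^2(f)=\mathbb E\,H^2\big(f(X)-f^\star(X)\big),\qquad H^2(s)=\tfrac12\int(\sqrt p-\sqrt{p_s})^2 .$$
This puts all noise densities on one scale. In a location model no estimator is uniformly better than $h^2\asymp1/n$, whatever $p$ is (see [2, Section 1.1]).

### 1.2 Motivating Scenarios

**Scenario I: Minimum distance estimation.** In our model the sum of the likelihoods is the $L^2$ criterion of [4, 18]. The sum of their $\beta$-th powers is the density power divergence criterion [3]. The cost of such criteria is usually reported as a relative efficiency in a regular model. Minimum contrast theory [4] gives the sum the rate $d/n$ in squared $L^2$ distance between densities. The usual conversion to $h^2$ gives only $(d/n)^{1/2}$, even for compactly supported noise.

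**Scenario II: Noise with edges.** When $p$ jumps, or vanishes abruptly, MLE beats the root-$n$ rate [1, 16, 22]. The $\rho$-estimators of [2] attain these rates robustly, up to logarithms, through pairwise comparisons of hypotheses. Compton and Schramm [6] attain them up to logarithms in linear regression with unknown symmetric log-concave noise. These results do not describe the sum of the likelihoods.

**Scenario III: A given number of spurious observations.** Sums over the possible sets of outliers occur in Bayesian analysis [5, 10]. Replacing the average in (1) by a maximum gives the trimmed likelihood [11]. We know of no convergence rates for the maximizer of (1) with $1<k<n$.

### 1.3 Objectives and Contributions

Our objective is to locate the transition between EGM and MLE. The contributions are the following.

- We find the worst-case Hellinger error of $f_{\mathbf z,k}$ for every $k$, up to constants (Theorems 1 and 2). The upper bound allows adversarial outliers. For EGM it improves the exponent from $1/2$ to $3/4$, which is best possible.
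- We find the exact rates of EGM in linear regression along a family of generalized Tukey densities, with a non-Gaussian limit law in part of the range (Theorem 4).
- We find the worst-case exponent of the density power divergence estimator. It is below $1$ for every $\beta\in(0,1]$ (Theorem 5).

### 1.4 Roadmap and Notation

Section 2 explains the mechanism informally. Section 3 states the main results, Section 4 treats powers of the likelihoods, and Section 5 concludes. Proofs are in the appendix.

We write $e_k$ for the $k$-th elementary symmetric polynomial and $\mathcal N(\mathcal H,\eta)$ for the covering number in the supremum norm. The notation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on the quantities named in the relevant theorem.

## 2 A First Look at Partial Products of Likelihoods

### 2.1 One Target, Many Estimators

Let $\mathcal G(f)=\mathbb E\,p(Y-f(X))$ be the generalization gain. Independence gives $\mathbb E\,\mathcal G_{k,\mathbf z}(f)=\mathcal G(f)^k$, and translation invariance gives
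$$\mathcal G(f^\star)-\mathcal G(f)=\mathbb E\,D\big(f(X)-f^\star(X)\big),\qquad D(s)=\tfrac12\int(p-p_s)^2 .\tag{2}$$
Thus all $n$ criteria rank the hypotheses identically in expectation. They differ only in their fluctuations.

### 2.2 What a Sum Overlooks

Lemma 7 shows that $f_{\mathbf z,k}$ can be analyzed through the gain $\log(1+p/\lambda)$, where $\lambda$ is determined by the data and $k$. For fixed $\lambda$, this is the likelihood with an improper uniform component [7, 14].

The following heuristic predicts the rate. Think of $\lambda$ as $m/n$. Let $p$ be smooth, except that it drops from a small height $u<\lambda$ to zero at the edge of its support. A shift by $s$ pushes about $nus$ observations over the edge, so $H^2(s)\gtrsim us$. Each of them lowers the criterion by only $u/\lambda$. The total, $nu^2s/\lambda$, is comparable to the contribution $ns^2$ of the smooth part when $u=\sqrt{\lambda s}$. An edge of this height is therefore of no use to the estimator. It errs by $s=\sqrt{d/n}$, at a Hellinger cost of $us=\sqrt\lambda\,(d/n)^{3/4}$.

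## 3 A Closer Look at Partial Products of Likelihoods

### 3.1 Error Bounds

We need one weak tail condition.

**Assumption 1.** There is $\theta\in(0,1)$ such that $\mathbb E\,\big(p(0)/p(\varepsilon)\big)^\theta\le2$.

By Hölder's inequality and dominated convergence, this holds for some $\theta$ whenever $\mathbb E|\varepsilon|^a<\infty$ for some $a>0$. Cauchy noise is included. Every log-concave $p$ satisfies it with $\theta=1/2$, because $\sqrt{p(0)p(t)}\le p(t/2)$.

We also let an adversary, who sees the sample, replace up to $o$ of the pairs $(x_i,y_i)$. For $0<\delta<1$ put
$$\Delta=\inf_{\eta>0}\Big\{p(0)\eta+\frac{\log\mathcal N(\mathcal H,\eta)}n\Big\}+\frac{\log(en/\delta)}n+\frac on\log\frac{en}o ,$$
where the last term is zero if $o=0$.

**Theorem 1.** *Let Assumption 1 hold, $1\le k\le n$, $m=n-k$, and $o\le m/2$. With probability at least $1-\delta$,*
$$h^2(f_{\mathbf z,k})\lesssim\Delta+\sqrt{\frac mn}\,\Delta^{3/4}.$$
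*The constant depends only on $\theta$. The same bound holds for every $f\in\mathcal H$ with $\mathcal G_{k,\mathbf z}(f)\ge\mathcal G_{k,\mathbf z}(f^\star)$.*

For fixed $\delta$ and $o=0$, a finite class has $\Delta\lesssim\log(en|\mathcal H|)/n$. A bounded subset of a $d$-dimensional space has $\Delta=O(d\log n/n)$.

### 3.2 Sharpness

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $d\ge1$, $n\ge Cd$, $1\le k\le n$, and $m=n-k$. There are a symmetric log-concave density $p$, a distribution of $X$, and a class $\mathcal H\ni f^\star$ of $2^d+1$ functions such that, without any outliers and with probability at least $0.9$, every maximizer satisfies*
$$h^2(f_{\mathbf z,k})\ge c\Big[\frac dn+\sqrt{\frac mn}\Big(\frac dn\Big)^{3/4}\Big].$$

The two theorems combine as follows.

**Corollary 3.** *Let $\log n\le d\le n/C$. Consider the median of $h^2(f_{\mathbf z,k})$ on an uncorrupted sample. Its supremum over log-concave noise densities, distributions of $X$, and classes of at most $2^d+1$ functions is of order*
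$$\frac dn\,\max\Big\{1,\ \Big(\frac{m}{\sqrt{nd}}\Big)^{1/2}\Big\}.$$
*In particular, it is of the same order as for MLE if and only if $m=O(\sqrt{nd})$.*

We add three remarks.

- For $k=1$ the order is $(d/n)^{3/4}$. In a bounded location model, EGM therefore reaches $h^2\lesssim1/n$ with $O(n^{4/3}\log n)$ observations, for every noise density satisfying Assumption 1.
- Multiplying $99\%$ of the likelihoods gives the same worst-case exponent as adding them.
- With $m\asymp\sqrt{nd}$, the estimator keeps the rate of MLE and tolerates $m/2$ outliers at the additive cost $(o/n)\log(en/o)$. The $\rho$-estimators of [2] avoid this logarithm and allow more general misspecification. What (1) offers is a single criterion to maximize.

### 3.3 Case Study: Generalized Tukey Noise

The density in Theorem 2 depends on $n$, $d$, and $k$. We now fix the noise and take
$$p(t)\propto(1-t^2)_+^\gamma,\qquad\gamma>0 .$$
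These are generalized Tukey gains of [9], with a real exponent. They include the Epanechnikov ($\gamma=1$), quartic ($\gamma=2$), and triweight ($\gamma=3$) gains.

**Theorem 4.** *Let $\mathcal H=\{x\mapsto\alpha^\top x:\alpha\in K\}$, where $K\subset\mathbb R^d$ is compact and contains the true coefficient $\alpha^\star$ in its interior. Suppose that $\|X\|\le1$ and that $\Sigma=\mathbb EXX^\top$ is invertible. Let $\hat\alpha$ be the EGM estimator ($k=1$) on an uncorrupted sample. There is a sequence $s_n$, of the order given in Table 1, such that $\|\hat\alpha-\alpha^\star\|=O_P(s_n)$. If $\gamma\ge1/3$, then in distribution*
$$\frac{\hat\alpha-\alpha^\star}{s_n}\longrightarrow\arg\max_{u\in\mathbb R^d}\big\{Z^\top u-\mathbb E|u^\top X|^\kappa\big\},$$
*where $Z\sim N(0,\Sigma)$ and $\kappa=\min\{1+2\gamma,2\}$. The limit is nonzero almost surely.*

| Shape | Rate $s_n$ of EGM | Optimal rate |
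|---|---|---|
| $0<\gamma<1/3$ | $n^{-1/(1+\gamma)}$ | $n^{-1/(1+\gamma)}$ |
| $\gamma=1/3$ | $(\log n/n)^{3/4}$ | $n^{-3/4}$ |
| $1/3<\gamma<1/2$ | $n^{-1/(4\gamma)}$ | $n^{-1/(1+\gamma)}$ |
| $\gamma=1/2$ | $n^{-1/2}/\log n$ | $n^{-2/3}$ |
| $1/2<\gamma<1$ | $n^{-1/2}$ | $n^{-1/(1+\gamma)}$ |
| $\gamma=1$ | $n^{-1/2}$ | $(n\log n)^{-1/2}$ |
| $\gamma>1$ | $n^{-1/2}$ | $n^{-1/2}$ |

*Table 1. The last column solves $nH^2(s)\asymp1$. These are the classical optimal rates for location [1, 16, 22].*

EGM is thus rate-optimal for very sharp edges and for smooth ones, but not in between. The gap is largest at the semicircle law $\gamma=1/2$, where $h^2$ is of order $n^{-3/4}(\log n)^{-3/2}$. So the exponent $3/4$ is already attained by one fixed density in the location model $X\equiv1$. In that model, for $1/3\le\gamma<1/2$, the limit is a multiple of $\operatorname{sign}(Z)|Z|^{1/(2\gamma)}$.

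## 4 Further Insights: Powers of the Likelihoods

The customary route from the sum to the product goes through powers [3]. For $0<\beta\le1$, let $f_{\mathbf z}^{\beta}$ maximize $\sum_i p(y_i-f(x_i))^\beta$ over $\mathcal H$.

**Theorem 5.** *Under Assumption 1, with probability at least $1-\delta$,*
$$h^2(f_{\mathbf z}^\beta)\lesssim\Delta^{(2+\beta)/(2+2\beta)},$$
*with a constant depending only on $\theta$ and $\beta$. Conversely, Theorem 2 holds for $f_{\mathbf z}^\beta$ with the lower bound $c\,(d/n)^{(2+\beta)/(2+2\beta)}$, where $c$ and $C$ depend only on $\beta$.*

In a regular model a small $\beta$ costs only a little efficiency. Uniformly over log-concave noise, every fixed $\beta$ costs a power of $n$.

## 5 Conclusion

Adding the likelihoods instead of multiplying them lowers the worst-case Hellinger exponent from $1$ to $3/4$. The full rate returns exactly when all but $O(\sqrt{nd})$ of them are multiplied. Our results concern global maximizers and a known noise density. They do not address the cost of optimization or of estimating $p$.

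## Appendix: Lemmas and Proofs

For the upper bounds we rescale $Y$ so that $p(0)=1$. This changes neither $h^2$ nor $\Delta$. For $\lambda\ge0$ and $a,z\in[0,1]$ define, with $0/0=0$,
$$b_\lambda(a,z)=\frac{(1+\lambda)(a-z)^2}{\lambda+a\vee z},\qquad B_\lambda(s)=\int b_\lambda(p,p_s),$$
and put $\bar B_\lambda(f)=\mathbb E\,B_\lambda(f(X)-f^\star(X))$. We have $b_\lambda(a,z)\ge(a-z)^2$. Also $b_\lambda$ is $2$-Lipschitz in $z$, since with $M=a\vee z$ its derivative is at most $2(1+\lambda)M/(\lambda+M)\le2$ in absolute value.

### A.1 Lemmas

The first lemma is the source of the exponent $3/4$.

**Lemma 6.** *The function $D$ is even and nondecreasing on $[0,\infty)$. Under Assumption 1, $D(s)\gtrsim\min\{s^2,1\}$, and for all $\lambda\ge0$ and all $f$,*
$$h^2(f)\lesssim\bar B_\lambda(f)+\sqrt{\tfrac\lambda{1+\lambda}}\ \bar B_\lambda(f)^{3/4}.$$

*Proof.* The functions $D$, $H$, and $B_\lambda$ are even by translation invariance, so let $s>0$. The level sets $J_u=\{p>u\}$ are nested intervals, and
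$$\int pp_s=\int_0^1\!\!\int_0^1|J_u\cap(J_v+s)|\,du\,dv .$$
Each overlap is nonincreasing in $s\ge0$. Hence $D(s)=\int p^2-\int pp_s$ is nondecreasing.

Let $u_0=4^{-1/\theta}$. By Markov's inequality, $J_{u_0}$ has probability at least $1/2$, and so length at least $1/2$. For $s\le1$ put $G(t)=\int_{t-s}^tp$. Then $\max G\ge u_0s/2$, $\int G=s$, and $G'=p-p_s$. As in Sz.-Nagy's inequality [19],
$$2(\max G)^{3/2}\le\tfrac32\int\sqrt G\,|G'|\le\tfrac32\sqrt{2sD(s)} .$$
Thus $D(s)\gtrsim s^2$ for $s\le1$, and monotonicity covers $s>1$.

Write $B=B_\lambda(s)\ge2D(s)$ and $\mu=\lambda/(1+\lambda)$. If $s>1$, then $H^2(s)\le1\lesssim B$. Otherwise $s\lesssim B^{1/2}$. Fix $u>0$. Where $p\vee p_s\le u$, we have $(\sqrt p-\sqrt{p_s})^2\le|p\wedge u-p_s\wedge u|$. Since $p\wedge u$ has total variation at most $2u$,
$$2H^2(s)\le2us+\int_{p\vee p_s>u}\frac{(p-p_s)^2}{p\vee p_s}.\tag{3}$$
The last integral is at most $(1+\mu/u)B$. Minimizing over $u$ gives
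$$2H^2(s)\le B+2\sqrt{2\mu sB}\lesssim B+\sqrt\mu\,B^{3/4}.$$
Average over $X$ and apply Jensen's inequality. ∎

The next lemma passes from $e_k$ to an additive criterion. It uses the Bernoulli representation of rejective sampling [12]. The factor $1/(1+\lambda)$ is needed for small $k$.

**Lemma 7.** *Let $v,w\in[0,1]^n$, and let $\lambda>0$ satisfy $\sum_iw_i/(\lambda+w_i)=k$ for an integer $k\ge1$. If $e_k(v)\ge e_k(w)$, then*
$$\sum_{i=1}^n\log\frac{\lambda+v_i}{\lambda+w_i}\ge-\frac{3\log(en)}{1+\lambda}.$$

*Proof.* Let $N_w$ be a sum of independent Bernoulli variables with means $w_i/(\lambda+w_i)$, and define $N_v$ likewise. Since $\Pr(N_w=k)=\lambda^{n-k}e_k(w)/\prod_i(\lambda+w_i)$,
$$\prod_i\frac{\lambda+v_i}{\lambda+w_i}\ge\frac{\Pr(N_w=k)}{\Pr(N_v=k)}.\tag{4}$$
Put $S(j)=j!\,e^j/j^j$ and $S(0)=1$. Then $S(j)$ increases, $S(j)/\sqrt j$ decreases for $j\ge1$, and
$$\Pr\big(\mathrm{Bin}(j,l/j)=l\big)=\frac{S(j)}{S(l)S(j-l)}.$$

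Hoeffding [15, Corollary 2.1] showed that, among Bernoulli sums with a given mean, the expectation of any function of the sum has a minimizer whose success probabilities take at most one value outside $\{0,1\}$. As $\mathbb EN_w=k$, it follows that for some $0\le l\le k$ and $j\ge l$,
$$\Pr(N_w=k)\ge\frac{S(j)}{S(l)S(j-l)}\ge\frac1{S(k)}\ge\frac1{e\sqrt k}.$$
With (4), this proves the lemma for $\lambda\le2$.

Let $\lambda>2$. The probability $\Pr(N_v=k)$ is affine in each success probability, and these lie in $[0,1/(1+\lambda)]$. So it is at most $\max_j\Pr(\mathrm{Bin}(j,1/(1+\lambda))=k)$. Comparing consecutive terms shows that the maximum occurs at $j=\lfloor k(1+\lambda)\rfloor\ge k\lambda$. Replacing the success probability by $k/j$ can only increase this term. Therefore
$$\Pr(N_v=k)\le\frac{S(j)}{S(k)S(j-k)}\le\frac{(1-1/\lambda)^{-1/2}}{S(k)}.$$
The ratio in (4) is then at least $(1-1/\lambda)^{1/2}\ge e^{-1/\lambda}$, which suffices. ∎

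The third lemma adapts the bracketing argument for likelihood ratios [4, 21]. Put $\tau_\lambda=1/2$ for $\lambda\le1$ and $\tau_\lambda=\lambda/4$ for $\lambda>1$.

**Lemma 8.** *Fix $\lambda\ge0$ and $\eta,L>0$. On the uncorrupted sample, with probability at least $1-\mathcal N(\mathcal H,\eta)e^{-L}$, every $f\in\mathcal H$ satisfies*
$$\tau_\lambda\sum_{i=1}^n\log\frac{\lambda+p(y_i-f(x_i))}{\lambda+p(\varepsilon_i)}\le L+2n\eta-\frac n{384}\bar B_\lambda(f).$$

*Proof.* Fix $s$ and let $q=\sup_{|u-s|\le\eta}p_u$. This is a translate of $p$ with a plateau of height $1$ and length $2\eta$ inserted at the mode. Hence
$$\int T(q)=\int T(p)+2\eta T(1)\tag{5}$$
for every increasing $T$ with $T(0)=0$.

Let $\lambda>0$, $\tau=\tau_\lambda$, $\xi=\log\frac{\lambda+q}{\lambda+p}$, and $\varphi(z)=e^z-1-z\ge0$. By (5),
$$\int(\lambda+p)(e^\xi-1)=2\eta,\qquad\int\xi=2\eta\log(1+1/\lambda)\ge\frac{2\eta}{1+\lambda}.$$
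Consequently $\int p\xi\le\frac{2\eta}{1+\lambda}-\int(\lambda+p)\varphi(\xi)$. Since $2\tau\le1+\lambda$,
$$\mathbb Ee^{\tau\xi(\varepsilon)}\le1+\eta+\int\big[p\,\varphi(\tau\xi)-\tau(\lambda+p)\varphi(\xi)\big].$$

If $\lambda\le1$, the bracket is at most
$$(\lambda+p)\big[\varphi(\xi/2)-\varphi(\xi)/2\big]=-\tfrac12\big(\sqrt{\lambda+q}-\sqrt{\lambda+p}\big)^2\le-\tfrac1{16}b_\lambda(p,q).$$
If $\lambda>1$, then $|q-p|/(1+\lambda)\le|\xi|\le1/\lambda$. Using $z^2/3\le\varphi(z)\le z^2$ on $[-1,1]$, the bracket is at most
$$-\tfrac1{48}\lambda^2\xi^2\le-\tfrac1{192}(q-p)^2\le-\tfrac1{384}b_\lambda(p,q).$$
In both cases,
$$\mathbb Ee^{\tau\xi(\varepsilon)}\le1+\eta-\tfrac1{384}\int b_\lambda(p,q).\tag{6}$$
Fatou's lemma extends (6) to $\lambda=0$.

For each center $f_j$ of a minimal $\eta$-cover, apply (6) conditionally on $X$ with $s=f_j(X)-f^\star(X)$. Call the resulting functions $q_{j,X}$ and $\xi_{j,X}$. Markov's inequality and a union bound give, with the stated probability and for all $j$,
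$$\tau\sum_i\xi_{j,x_i}(\varepsilon_i)\le L+n\eta-\frac n{384}\,\mathbb E\int b_\lambda(p,q_{j,X}).$$
If $\|f-f_j\|_\infty\le\eta$, then $p_{f(x)-f^\star(x)}\le q_{j,x}$, and the difference has integral $2\eta$. So the left side dominates the sum in the lemma. By the Lipschitz property of $b_\lambda$, the expectation on the right is at least $\bar B_\lambda(f)-4\eta$. ∎

### A.2 Proof of Theorem 1

If $m=0$, apply Lemmas 8 and 6 with $\lambda=0$. Assume from now on that $m\ge1$.

**Step 1: Locating $\lambda$.** On the observed sample put $w_i=p(y_i-f^\star(x_i))$. Almost surely at most $o<m$ of these vanish. So there is $\hat\lambda>0$ with
$$\sum_i\frac{\hat\lambda}{\hat\lambda+w_i}=m .$$
Since $w_i\le1$, we have $\hat\lambda/(1+\hat\lambda)\le m/n$, and hence $\hat\lambda\le n$.

Define $\lambda_0$ by $\lambda_0^\theta=\frac m{4en}(\delta/2)^{2/m}$. The variables $\lambda_0/(\lambda_0+p(\varepsilon_i))$ are independent, lie in $[0,1]$, and have mean at most $2\lambda_0^\theta$. By Chernoff's bound, their sum reaches $m/2$ with probability at most $(4en\lambda_0^\theta/m)^{m/2}=\delta/2$. Replacing $o$ pairs adds at most $m/2$ to this sum. Thus $\hat\lambda>\lambda_0$ with probability at least $1-\delta/2$.

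**Step 2: A grid.** Let $\Lambda=\{\lambda_0e^{j/n^2}:j=0,1,\dots\}\cap(0,n]$, so that $\log|\Lambda|\lesssim\log(en/\delta)$. Fix $\eta>0$ and put $L=\log(2|\Lambda|\mathcal N(\mathcal H,\eta)/\delta)$. With probability at least $1-\delta/2$, the conclusion of Lemma 8 holds for all $\lambda\in\Lambda$. We work on the intersection of the two events. Let $\lambda$ be the largest grid point not exceeding $\hat\lambda$.

**Step 3: Comparison.** Suppose $\mathcal G_{k,\mathbf z}(f)\ge\mathcal G_{k,\mathbf z}(f^\star)$. Apply Lemma 7 at $\hat\lambda$ to the observed likelihoods under $f$ and $f^\star$. Each logarithm there is $1$-Lipschitz in $\log\lambda$, so passing from $\hat\lambda$ to $\lambda$ changes the sum by at most $1/n$. Restoring the uncorrupted sample changes it by at most $2o\log(1+1/\lambda)$.

Now multiply by $\tau_\lambda$. We have $\tau_\lambda\le\min\{1+\hat\lambda,n\}$ and $\tau_\lambda\log(1+1/\lambda)\le\log(2/\lambda_0)$. Lemma 8 therefore yields
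$$\frac n{384}\bar B_\lambda(f)\le L+2n\eta+3\log(en)+1+2o\log(2/\lambda_0).$$
Since $o\le m$, the last term is $\lesssim o\log(en/o)+\log(2/\delta)$. A near-optimal choice of $\eta$ gives $\bar B_\lambda(f)\lesssim\Delta$. Lemma 6 and $\lambda/(1+\lambda)\le m/n$ complete the proof. ∎

### A.3 Proof of Theorem 2

Let $X$ be uniform on $\{1,\dots,d\}$, let $f^\star=0$, and put $s=c_0\sqrt{d/n}$ for a small constant $c_0\le1/16$. Take
$$\mathcal H=\{0\}\cup\{f_\omega:\omega\in\{-1,1\}^d\},\qquad f_\omega(j)=s\omega_j .$$
Every $f_\omega$ has $h^2(f_\omega)=H^2(s)$. It suffices to choose $p$ so that $H^2(s)\gtrsim s^2+\sqrt{m/n}\,s^{3/2}$ and, with probability at least $0.9$, some $f_\omega$ strictly beats $0$. The constants below do not depend on $c_0$. Steps 1–4 treat the case $m\ge ns$.

**Step 1: The noise.** Put $v=(sm/n)^{1/4}\in[\sqrt s,1/2]$ and
$$p(t)\propto(1-|t|)^2\,\mathbb I_{\{|t|\le1-v\}}.\tag{7}$$
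This density is log-concave. On an interval of length $s$ we have $p\ge v^2$ and $p_s=0$. Hence $2H^2(s)\ge sv^2=\sqrt{m/n}\,s^{3/2}\ge s^2$.

Write $r_i=1-|\varepsilon_i|$ and $\zeta_i=\operatorname{sign}\varepsilon_i$. The variables $r_i,\zeta_i,x_i$ are independent, and $r_i$ has density at most $4r^2$ on $[v,1]$. Dropping the normalizing constant, the likelihoods under $0$ are $w_i=r_i^2$. Denote those under $f_\omega$ by $w_i^\omega$.

Let $I=\{i:r_i\ge v+s\}$. For $i\in I$ we have $s/r_i\le1/2$ and $w_i^\omega\ge(r_i-s)^2$. If also $|\varepsilon_i|\ge s$, then $w_i^\omega=(r_i+s\omega_{x_i}\zeta_i)^2$. Since $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, every $i\in I$ satisfies
$$\log\frac{w_i^\omega}{w_i}\ge\frac{2s\omega_{x_i}\zeta_i}{r_i}-R_i,\qquad R_i=\frac{2s^2}{r_i^2}+8s\,\mathbb I_{\{|\varepsilon_i|<s\}}.\tag{8}$$

The density bound gives
$$\mathbb E|I^c|\le16nsv^2\le16sm,\qquad\mathbb E\sum_{i\notin I}w_i\le64nsv^4=64ms^2,$$
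as well as $\mathbb Ew_i^{-1}\le4$ and $\mathbb ER_i\le40s^2$. For small $c_0$, Markov's inequality shows that with probability at least $0.96$,
$$|I^c|\le\frac m2,\qquad\sum_{i\notin I}w_i\le Cms^2,\qquad\sum_iw_i^{-1}\le Cn,\qquad\sum_iR_i\le Cns^2 .\tag{9}$$
Condition on values of $(r_i)$ satisfying (9).

**Step 2: The edge matters little.** Let $N=|I|\ge k+m/2$ and $w_I=(w_i)_{i\in I}$. Newton's inequalities [13, Theorem 51] say that $e_j(w_I)/\binom Nj$ is log-concave in $j$. Comparing the ratio of consecutive terms at $j=k$ with that at $j=N$ gives
$$\varrho:=\frac{e_{k-1}(w_I)}{e_k(w_I)}\le\frac k{N-k+1}\cdot\frac1N\sum_{i\in I}\frac1{w_i}\le\frac{Ck}m .$$
Log-concavity also gives $e_{k-j}(w_I)\le\varrho^je_k(w_I)$. Therefore
$$e_k(w)=\sum_je_j(w_{I^c})\,e_{k-j}(w_I)\le e_k(w_I)\prod_{i\notin I}(1+\varrho w_i)\le e_k(w_I)\,e^{Cks^2}.\tag{10}$$

**Step 3: Linearization.** Draw a $k$-subset $A\subset I$ with probability proportional to $\prod_{i\in A}w_i$, and let $\pi_i=\Pr(i\in A)$. These numbers depend only on $(r_i)$. They satisfy
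$$\sum_{i\in I}\pi_i=k,\qquad\pi_i=\frac{w_i\,e_{k-1}(w_{I\setminus\{i\}})}{e_k(w_I)}\le\min\{1,\varrho\}\le\frac{Ck}n,$$
where the last step uses $\max\{k,m\}\ge n/2$. Jensen's inequality gives
$$e_k(w^\omega)\ge e_k(w_I)\,\mathbb E_A\prod_{i\in A}\frac{w_i^\omega}{w_i}\ge e_k(w_I)\exp\Big(\sum_{i\in I}\pi_i\log\frac{w_i^\omega}{w_i}\Big).$$
Combining this with (8)–(10),
$$\max_\omega\log\frac{e_k(w^\omega)}{e_k(w)}\ge2s\sum_{j=1}^d|T_j|-Cks^2,\qquad T_j=\sum_{i\in I:\,x_i=j}\frac{\pi_i\zeta_i}{r_i}.\tag{11}$$

**Step 4: Anti-concentration.** The constraints on $(\pi_i)$ force at least $cn$ indices to have $\pi_i/r_i\ge\pi_i\ge k/(2n)$. If $n/d$ is large enough, a given $j$ receives at least $cn/(2d)$ of them with probability at least $0.99$.

We use Erdős's form of the Littlewood–Offord inequality [8]. If $N'$ coefficients of a sum with independent random signs are at least $a$, then the sum lies in any half-open interval of length $2a$ with probability at most $1/\sqrt{N'}$. Hence, for a small absolute $c'$ and large $n/d$, each $j$ satisfies
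$$|T_j|\ge c'\frac kn\sqrt{\frac nd}$$
with probability at least $0.98$. By Markov's inequality, at least half of the $j$ do so with probability at least $0.96$. On this event the right side of (11) is at least $ks\,(c'\sqrt{d/n}-Cs)$, which is positive for small $c_0$. The total failure probability is at most $0.08$.

**Step 5: The case $m<ns$.** Take $p(t)=e^{-|t|}/2$. Then
$$H^2(s)=1-(1+s/2)e^{-s/2}\gtrsim s^2\ge\sqrt{m/n}\,s^{3/2}.$$
Let $I$ contain all indices, so Step 2 is not needed, and note that $\pi_i\le1\le2k/n$. In place of (8) use
$$\log(w_i^\omega/w_i)\ge s\omega_{x_i}\zeta_i-2s\,\mathbb I_{\{|\varepsilon_i|<s\}},$$
whose remainder has mean at most $2s^2$. Steps 3 and 4 now apply with $T_j=\frac12\sum_{x_i=j}\pi_i\zeta_i$. ∎

### A.4 Proof of Theorem 4

Constants here may depend on $\gamma$ and on the law of $X$.

**Step 1: Drift and variance.** On $(-1,1)$ write $z=1-|t|$. As $z\to0$, $p\sim cz^\gamma$ and $|p'|\sim c\gamma z^{\gamma-1}$. Throughout $(-1,1)$ we have $|p''|\lesssim z^{\gamma-2}$ and, for $s\le1/2$,
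$$F_s:=\sup_{|a|\le s}|p_a-p|\lesssim s(z+s)^{\gamma-1}.\tag{12}$$
Let $\psi_s=-p'\,\mathbb I_{\{z>s\}}$, which is odd, and let $\nu^2(s)=\mathbb E\psi_s^2(\varepsilon)$. As $s\downarrow0$, with positive constants $C$,
$$\nu^2(s)\sim\begin{cases}Cs^{3\gamma-1},&\gamma<1/3,\\ C\log(1/s),&\gamma=1/3,\\ C,&\gamma>1/3,\end{cases}\qquad D(s)\sim\begin{cases}Cs^{1+2\gamma},&\gamma<1/2,\\ Cs^2\log(1/s),&\gamma=1/2,\\ Cs^2,&\gamma>1/2.\end{cases}$$
The first formula follows by integrating $z^{3\gamma-2}$. The second has three cases.

- For $\gamma<1/2$, rescale by $s$ at each endpoint and use dominated convergence with (12).
- For $\gamma=1/2$, use $p_s-p=-sp'+O(s^2z^{-3/2})$ on $\{z>2s\}$. The remaining region contributes $O(s^2)$.
- For $\gamma>1/2$, use $p'\in L^2$.

Also, (12) gives $\mathbb EF_s^2(\varepsilon)\lesssim s^2\nu^2(s)$. Define $s_n$ as a solution of
$$s\,\nu(s)=\sqrt n\,D(s).$$
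The formulas above give the orders in Table 1.

**Step 2: The rate.** Put $g_u(x,\varepsilon)=p(\varepsilon-u^\top x)-p(\varepsilon)$. Then $\hat\alpha-\alpha^\star$ maximizes the sample mean of $g_u$. Since $X$ is bounded and $\Sigma$ is invertible, $\Pr(|u^\top X|\ge c\|u\|)\ge c$ for all $u$. By (2), the monotonicity of $D$, and Step 1,
$$-\mathbb Eg_u=\mathbb ED(u^\top X)\gtrsim D(\|u\|).$$

The first term of $g_u$ is a monotone function of $(\varepsilon-u^\top x)^2$, which lies in a finite-dimensional space of functions. So $\{g_u\}$ is a bounded VC-subgraph class [20, Lemmas 2.6.15 and 2.6.18]. The uniform law of large numbers then makes $\hat\alpha$ consistent.

Let $\mathbb G_n$ be the empirical process. For a VC-subgraph class with envelope $F$, one has $\mathbb E\sup|\mathbb G_ng|\le C\|F\|_2$, with $C$ depending only on the VC index [20, Theorems 2.6.7 and 2.14.1]. Hence $\mathbb E\sup_{\|u\|\le s}|\mathbb G_ng_u|\lesssim s\nu(s)$. For $s=2^js_n\le1/2$ with $j\ge1$, Markov's inequality gives
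$$\Pr\big(s/2<\|\hat\alpha-\alpha^\star\|\le s\big)\lesssim\frac{s\nu(s)}{\sqrt n\,D(s)}\lesssim2^{-cj},$$
because $s\nu(s)/D(s)$ is a negative power of $s$ up to a logarithmic factor. Summing over $j$ and using consistency proves $\|\hat\alpha-\alpha^\star\|=O_P(s_n)$.

**Step 3: The limit.** Let $\gamma\ge1/3$ and fix $M\ge1$. For $|a|\le M$, the remainder $p_{as}-p-as\psi_s$ is $O(s^\gamma)$ on $\{z\le2Ms\}$ and $O(s^2z^{\gamma-2})$ elsewhere. Its second moment is therefore
$$O\big(s^{3\gamma+1}+s^4\log(1/s)\big)=o\big(s^2\nu^2(s)\big).$$
Thus, uniformly over $\|u\|\le M$,
$$\frac{g_{s_nu}}{s_n\nu(s_n)}-\frac{u^\top x\,\psi_{s_n}(\varepsilon)}{\nu(s_n)}\longrightarrow0\quad\text{in }L^2 .$$

It follows that the functions $g_{s_nu}/(s_n\nu(s_n))$ are asymptotically equicontinuous in $L^2$, with covariances tending to $u^\top\Sigma u'$. Their VC indices are bounded. By (12), their envelopes are bounded in $L^2$, and are uniformly of size
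$$O\big(\max\{s_n^{\gamma-1},1\}/\nu(s_n)\big)=o(\sqrt n).$$
For $\gamma<1/2$ the last estimate amounts to $s_n^{3\gamma-1}/\nu^2(s_n)\to0$, and for $\gamma\ge1/2$ it is immediate from Table 1. So the envelopes satisfy the Lindeberg condition.

These are the hypotheses of the central limit theorem for classes changing with $n$ [20, Theorem 2.11.22]. It shows that $\mathbb G_ng_{s_nu}/(s_n\nu(s_n))$ converges weakly to $Z^\top u$ as a process on $\{\|u\|\le M\}$.

By Step 1 and monotonicity, $\mathbb ED(s_nu^\top X)/D(s_n)\to\mathbb E|u^\top X|^\kappa$ uniformly on this ball. Hence the sample mean of $g_{s_nu}$, divided by $D(s_n)$, converges weakly on compact sets to $Z^\top u-\mathbb E|u^\top X|^\kappa$. Since $\kappa>1$, this function is strictly concave and has a unique maximizer, which is nonzero when $Z\ne0$. The rescaled estimators are tight by Step 2, so the argmax theorem [20, Theorem 3.2.2] finishes the proof. ∎

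### A.5 Proof of Theorem 5

**Step 1: The upper bound.** Replace $b_\lambda$ by $b(a,z)=(a-z)^2(a\vee z)^{\beta-1}$. This function also dominates $(a-z)^2$ and is $2$-Lipschitz in $z$ on $[0,1]$. Define $B(s)$ and $\bar B(f)$ accordingly. For $a,z\in[0,1]$,
$$\frac{a^{1+\beta}+\beta z^{1+\beta}}{1+\beta}-az^\beta=\beta\int_a^zt^{\beta-1}(t-a)\,dt\ge\frac\beta2\,b(a,z).$$
Also $a(z^\beta-a^\beta)^2\le b(a,z)$, because $|z^\beta-a^\beta|\le|z-a|(a\vee z)^{\beta-1}$.

Let $q$ be as in Lemma 8 and $\xi=q^\beta-p^\beta\in[-1,1]$. By (5) and these two inequalities,
$$\mathbb E\xi\le\eta-\frac\beta2\int b(p,q),\qquad\mathbb E\xi^2\le\int b(p,q).$$
Hence $\mathbb Ee^{\beta\xi/4}\le1+\eta-\frac{\beta^2}{16}\int b(p,q)$, which replaces (6). The outliers change the difference of the criteria at $f$ and $f^\star$ by at most $2o$. The covering argument of Lemma 8 therefore gives $\bar B(f_{\mathbf z}^\beta)\lesssim\Delta$ with probability at least $1-\delta$.

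For $|s|\le1$, (3) gives $2H^2(s)\le2u|s|+u^{-\beta}B(s)$, and Lemma 6 gives $|s|\lesssim B(s)^{1/2}$. Taking $u=B(s)^{1/(2+2\beta)}$ yields
$$H^2(s)\lesssim B(s)^{(2+\beta)/(2+2\beta)}.$$
This also holds for $|s|>1$, where $B(s)\gtrsim1$. Jensen's inequality completes the bound.

**Step 2: The lower bound.** Use the class of Section A.3 and the density (7) with $v=s^{1/(2+2\beta)}\in[\sqrt s,1/2]$. Then $2H^2(s)\ge sv^2=s^{(2+\beta)/(1+\beta)}$. Since $e^z-1\ge z$,
$$\sum_i(w_i^\omega)^\beta-\sum_iw_i^\beta\ge\sum_{i\in I}\pi_i\log\frac{w_i^\omega}{w_i}-\sum_{i\notin I}w_i^\beta,\qquad\pi_i:=\beta w_i^\beta\le1 .$$
The last sum has mean at most $64nsv^{2+2\beta}=64ns^2$. By (8) and Markov's inequality, with probability at least $0.97$ the maximum over $\omega$ of the left side is at least $2s\sum_j|T_j|-Cns^2$, with $T_j$ as in (11).

We have $\Pr(r_i\ge3/4)\ge37/64$. So for large $n$, with probability at least $0.99$, at least $n/2$ indices lie in $I$ and have $\pi_i\ge\beta/2$. The anti-concentration argument of Section A.3 then gives $\sum_j|T_j|\ge c\beta\sqrt{nd}$ with conditional probability at least $0.96$. For $c_0$ small in terms of $\beta$, some $f_\omega$ thus strictly beats $0$ with probability at least $0.9$. ∎
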